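# Sharp Exponents for Action Discretization in Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an interval Markov decision process with $n$ states and a compact convex action set of fixed dimension $d\ge2$. We ask how many actions must be kept at each state so that, for every reward with values in $[0,1]$, the pessimistic optimal reward over horizon $N$ drops by at most $\varepsilon$. Put $T=N^2/\varepsilon$. For transition bounds that are linear in the action, the worst-case answer is $n^{d/6+o(1)}T^{(d-1)/2}$. The factor in $n$ is caused by the intervals and is absent for ordinary MDPs. For 1-Lipschitz bounds on subsets of $[-1,1]^d$, the answer is $\Theta((nT)^{(d-1)/2})$ in the convex/concave case, $\Theta((nT)^{d/2})$ in the concave/convex case, and $\Theta((nT)^d)$ in general. The lower bounds assume that $n$ is large, $\varepsilon/N$ is below a constant, and $T\le2^{n^{1/3}}$. The exponent $d/6$ comes from a new packing theorem for non-negative affine functions.

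## 1 Introduction

### 1.1 Motivation and Contributions

Delimpaltadakis, Lahijanian, Mazo and Laurenti [1] introduced continuous-action interval Markov decision processes (caIMDPs). They identified three cases with structured value iteration: linear, concave/convex and convex/concave bounds on the transition probabilities. In the first and third cases, the vertices of a polytopic action set suffice for optimality. In the second, their experiment shows that randomly sampled actions approach the optimum slowly.

This leaves open how good a carefully chosen discretization can be. A polytope may have arbitrarily many vertices, and random sampling ignores the model. Since an abstraction is typically built once and used for many specifications, we require one discretization to serve all rewards.

We determine the worst-case size of the best such discretization. With $T=N^2/\varepsilon$ and fixed $d\ge2$, the results are as follows.

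| Lower/upper transition bounds | Actions per state |
|---|---|
| linear | $n^{d/6+o(1)}\,T^{(d-1)/2}$ |
| convex/concave, Lipschitz | $\Theta\big((nT)^{(d-1)/2}\big)$ |
| concave/convex, Lipschitz | $\Theta\big((nT)^{d/2}\big)$ |
| arbitrary Lipschitz | $\Theta\big((nT)^{d}\big)$ |

The upper bounds hold for all $n\ge2$ and $T\ge1$. The lower bounds hold for large $n$, small $\varepsilon/N$ and $T\le2^{n^{1/3}}$.

The first row is the main result. Classical polytope approximation gives $O((nT)^{(d-1)/2})$ actions in the linear case. We lower the exponent of $n$ from $(d-1)/2$ to $d/6$ and show that it cannot be lowered further. The first two rows thus show how far the vertex reduction of [1] can be pruned. In the concave/convex case, we also show that sampling without looking at the bounds needs, in the worst case, the square of the optimal number of actions.

### 1.2 Related work

Interval MDPs with finitely many actions go back to [2]. We use the dual formula for the Bellman update from [1]. Jafarpour and Coogan [3] study contraction and relaxations for continuous actions. Error bounds for action grids under Lipschitz assumptions are known for MDPs [4] and robust MDPs [5], and the upper bound in our last row is of this standard kind. We know of no earlier matching bounds for the three cases of [1].

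The upper bounds in the second and third rows are short consequences of the Bronshtein–Ivanov theorem [6]. Its affine-invariant use is familiar from $\varepsilon$-kernels [7].

For the linear case we count separated points in a Thompson metric [8]. The closest geometric results count essentially different caps of a convex body [9, 10] or bound volume growth in Hilbert geometries [11]. Their parameter is the distance to the boundary, and their exponent is $(d-1)/2$. Our parameter is the *total* size of a family of affine functions, which changes the exponent.

Two ingredients adapt known ideas. Lemma 7.3 follows the sampling method for cuttings [12, 13]. Lemma 7.4 extends the cap count of [9] to caps containing a large flat piece, using the offset-surface argument of [6, 14].

### 1.3 Notation

We write $t^+=\max(t,0)$, $|\cdot|$ for the Euclidean norm, and $\mathrm{ver}(\mathcal A)$ for the vertex set of a polytope. The oscillation of $v$ on $Y$ is $\sup_Yv-\inf_Yv$. A $j$-flat is a $j$-dimensional affine subspace. Implicit constants depend only on $d$, unless indicated otherwise.

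## 2 caIMDPs and their discretizations

### 2.1 The model

A caIMDP has a set $\mathcal Q$ of $n$ states, a compact convex action set $\mathcal A\subset\mathbb R^d$, and bounds $0\le\check P(q,a,q')\le\hat P(q,a,q')\le1$ that are continuous in $a$. The set $\Gamma_{q,a}$ of probability vectors between these bounds is assumed non-empty. At each step the controller chooses $a$, and an adversary then chooses the successor distribution from $\Gamma_{q,a}$.

For a reward $R:\mathcal Q\to[0,1]$, the pessimistic optimal cumulative reward over times $0,\dots,N$ is $V_0$, where [1, Proposition 2.4]

$$V_N=R,\qquad V_{k-1}(q)=R(q)+\max_{a\in\mathcal A}\min_{p\in\Gamma_{q,a}}p^\top V_k.\tag{1}$$

**Definition 2.1.** A caIMDP is *linear* if all its bounds are affine in $a$. It is *Lipschitz* if $\mathcal A\subseteq[-1,1]^d$ and all its bounds are 1-Lipschitz in $a$. A Lipschitz caIMDP is *concave/convex* if $\check P$ is concave and $\hat P$ is convex in $a$. It is *convex/concave* if $\check P$ is convex and $\hat P$ is concave in $a$.

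### 2.2 The discretization problem

**Definition 2.2.** A *discretization* is a family $S$ of finite non-empty sets $S_q\subseteq\mathcal A$, $q\in\mathcal Q$. Its *size* is $\max_q|S_q|$. Let $V^S_k$ be defined by (1) with $S_q$ in place of $\mathcal A$. The discretization is *$\varepsilon$-optimal* if $V_0(q)-V_0^S(q)\le\varepsilon$ for all $q$ and all $R:\mathcal Q\to[0,1]$.

**Problem.** For each class in Definition 2.1, find the worst-case size of a smallest $\varepsilon$-optimal discretization.

*Remark 1.* The quantifier over rewards is essential. For a single reward, $N$ actions per state suffice, namely the maximizers in (1).

## 3 The number of actions

### 3.1 Matching upper and lower bounds

Throughout, $T=N^2/\varepsilon$.

**Theorem 3.1.** *Fix $d\ge2$ and $\eta>0$. Let $n\ge2$ and $T\ge1$. A caIMDP has an $\varepsilon$-optimal discretization of size*

1. *$O_\eta\big(n^{d/6+\eta}\,T^{(d-1)/2}\big)$ if it is linear;*
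2. *$O\big((nT)^{(d-1)/2}\big)$ if it is convex/concave;*
3. *$O\big((nT)^{d/2}\big)$ if it is concave/convex;*
4. *$O\big((nT)^d\big)$ if it is Lipschitz.*

*If it is linear and $\check P=\hat P$, then size $O(T^{(d-1)/2})$ suffices.*

*Proof.* See Section 7.3. ∎

**Theorem 3.2.** *For each $d\ge2$ there are $n_d$ and $c_d>0$ with the following property. Suppose that*

$$n\ge n_d,\qquad \varepsilon\le c_dN,\qquad T\le2^{n^{1/3}}.\tag{2}$$

*Then the four classes of Theorem 3.1 contain caIMDPs with $n$ states whose $\varepsilon$-optimal discretizations have size, respectively,*

$$\Omega\big(n^{d/6}T^{(d-1)/2}\big),\quad\Omega\big((nT)^{(d-1)/2}\big),\quad\Omega\big((nT)^{d/2}\big),\quad\Omega\big((nT)^d\big).$$

*The action sets are polytopes, and only rewards in $\{0,1\}$ are needed.*

*Proof.* See Section 7.4. ∎

The two corollaries below are proved in Section 7.5.

**Corollary 3.3 (vertices).** *In cases 1 and 2 of Theorem 3.1, the actions can be chosen among the extreme points of $\mathcal A$. In the corresponding instances of Theorem 3.2, the smallest $\varepsilon$-optimal discretization has size exactly $|\mathrm{ver}(\mathcal A)|$.*

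**Corollary 3.4 (blind sampling).** *Assume (2) and let $\mathcal A=[0,1]^d$. Suppose a random discretization of size at most $s$ is drawn independently of the transition bounds. If it is $\varepsilon$-optimal with probability at least $1/2$ for each concave/convex caIMDP with $n$ states, then $s=\Omega((nT)^d)$.*

### 3.2 Where does the exponent $d/6$ come from?

Let $\mathcal V$ be a finite family of affine functions that are non-negative on a bounded set $Y\subset\mathbb R^d$. Its *mass* on $Y$ is $\sum_{v\in\mathcal V}\sup_Yv$. It defines the pseudometric

$$\rho_{\mathcal V}(x,y)=\max_{v\in\mathcal V}\left|\log_2\frac{1+v(x)}{1+v(y)}\right|.$$

A set is *separated* if its distinct points have distance greater than 1. Let $\Pi_d(M)$ be the supremum of $|X|$ over finite sets $X\subset\mathbb R^d$ that are separated for some non-negative family of mass at most $M$ on $X$. This quantity is non-decreasing in $d$ and $M$, and $\Pi_0=1$.

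**Theorem 3.5.** *For all $d\ge0$, $\eta>0$ and $M\ge1$, we have $\Pi_d(M)=O_\eta(M^{d/6+\eta})$. For $d\ge2$, we also have $\Pi_d(M)=\Omega(M^{d/6})$.*

*Proof.* See Section 7.2 for the upper bound and Section 7.4 for the lower bound. ∎

Tangent functions to a paraboloid in $\mathbb R^k$, with total mass $M$, separate about $M^{(k-1)/(k+1)}$ points. These counts multiply under Cartesian products. Now

$$\frac k6-\frac{k-1}{k+1}=\frac{(k-2)(k-3)}{6(k+1)}\ge0\qquad(k=1,2,\dots).\tag{3}$$

So the best products use factors of dimension 2 and 3, and they reach the exponent $d/6$. Theorem 3.5 says that no other configuration has a larger exponent.

## 4 Example

Here is the simplest instance of the dependence on $n$. Let $N=1$, and let $\mathcal A\subset\mathbb R^2$ have vertices $(z,z^2)$ for $z=0,\dots,M$. The function $\ell_z(a)=a_2-2za_1+z^2$ equals $(z-z')^2$ at vertex $z'$.

For each $z$, give the initial state a group of $M^2$ successors, each with interval $[0,\ell_z(a)/M^2]$. Add one successor with interval $[0,1]$, and make all successors absorbing. This is a linear caIMDP with $n=M^2(M+1)+2$.

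Let the reward be 0 on the initial state and on group $z$, and 1 elsewhere. Action $a$ then earns $(1-\ell_z(a))^+$, and vertex $z$ earns 1. For $z\ne z'$ we have $\ell_z+\ell_{z'}\ge1$ on $\mathcal A$, so no action earns more than $1/2$ for two of these rewards. Any accuracy $\varepsilon<1/2$ therefore needs $M+1\approx n^{1/3}$ actions.

## 5 Discussion: discretizing caIMDP abstractions

For an ordinary MDP with affine transitions, the required number of actions is bounded independently of $n$. For a linear caIMDP it can grow polynomially with $n$. A general guarantee for interval abstractions must therefore refine the actions as the number of states grows, or use further information about the intervals. Our hard instances have large total interval width, and we do not claim that they arise from typical dynamics.

Three restrictions should be kept in mind. The upper bounds are existence statements, and the constant in the linear case grows very quickly as $\eta\to0$. The Lipschitz assumption in the nonlinear cases is ours and is not made in [1]. Finally, the upper bounds allow different actions at different states, while the lower bounds also apply to a common action set.

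## 6 Conclusion

In the range (2), we have determined the worst-case number of actions needed in the three cases of [1]. The bounds are tight up to constants for Lipschitz concave/convex and convex/concave models, and up to a factor $n^{o(1)}$ for linear models. Whether that factor can be removed remains open.

## 7 Technical proofs

### 7.1 Classical tools

**(F1) John's theorem [15].** A compact convex set in $\mathbb R^d$ contains an ellipsoid whose dilation by $d$ about its center contains the set. In suitable coordinates on the affine hull, this ellipsoid is the unit ball. We call this *John position*.

**(F2) Bronshtein–Ivanov [6].** Let $K\subset\mathbb R^m$, $m\le d+1$, be compact with diameter $O(1)$, and let $0<\tau\le1$. There are $O(\tau^{-(m-1)/2})$ points of $K$ whose convex hull comes within $\tau$ of every point of $K$. For non-convex $K$, apply the theorem to $\operatorname{conv}K$ and use Carathéodory's theorem.

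**(F3) Haussler–Welzl [12].** Given a finitely supported distribution on $\mathbb R^{d+1}$ and $0<p\le1$, some $O(p^{-1}\log(2/p))$ support points meet every open halfspace of probability greater than $p$.

### 7.2 Proof of the upper bound in Theorem 3.5

Put $\kappa=1/(3d+3)$. A *cell* for $\mathcal V$ is a non-empty set $Z$ such that $\sup_Z(1+v)\le(1+\kappa)\inf_Z(1+v)$ for all $v\in\mathcal V$. In the four lemmas below, the ambient space is $\mathbb R^e$ with $e\le d$.

**Lemma 7.1.** *We have $\Pi_d(M)=O(M^d)$ for $M\ge1$. A bounded set of $\rho_{\mathcal V}$-diameter at most $b$ can be partitioned into $O_b(1)$ cells. In particular, its separated subsets have $O_b(1)$ points.*

*Proof.* Put the closed convex hull of the set in John position and cut it by a grid. This gives $O(\tau^{-d})$ parts, on each of which the oscillation of every affine function is at most $\tau$ times its original oscillation. Take $\tau=1/M$ for the first claim and $\tau=\kappa2^{-b}$ for the second. ∎

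**Lemma 7.2.** *Let $\mathcal V$ have mass at most $M$ on $Y$, where $M\ge1$. Then $Y$ has a partition into $O(\Pi_d(M))$ cells with the following property. If $\operatorname{conv}Y$ contains a unit ball, then any $D\subseteq Y$ lying within distance $1/M$ of a $j$-flat meets $O(\Pi_j(2M))$ cells.*

*Proof.* Take a maximal separated subset of $Y$ and call its points centers. Assign each point of $Y$ to a center at $\rho_{\mathcal V}$-distance at most 1. Subdivide each class by Lemma 7.1.

Suppose $\operatorname{conv}Y$ contains a unit ball, so that $|\nabla v|\le\frac12\sup_Yv$. Let $x'$ be the projection of $x\in D$ onto the flat, and put $v'=v+|\nabla v|/M$. Then

$$v(x)\le v'(x')\le v(x)+\frac{\sup_Yv}{M}\le v(x)+1.$$

Thus the family $\mathcal V'$ is non-negative with mass at most $2M$ on the projection of $D$, and $\rho_{\mathcal V}(x,y)\le\rho_{\mathcal V'}(x',y')+1$. A maximal separated subset of the projection gives a cover of $D$ by at most $\Pi_j(2M)$ balls of $\rho_{\mathcal V}$-radius 2. The centers of the cells meeting one such ball form a separated set of diameter at most 6. By Lemma 7.1 there are $O(1)$ of them. ∎

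For a function $u$ and a set $Z$, define the *excess* $\operatorname{ex}_Z(u)=(\sup_Zu-2\inf_Zu)^+$.

**Lemma 7.3.** *Let $\omega$ be a probability distribution on finitely many affine functions from a bounded set $Y$ to $[0,1]$, and let $r\ge2$. There is a non-negative family $\mathcal V$ of mass $O(r\log^2r)$ on $Y$ such that every cell $Z\subseteq Y$ for $\mathcal V$ satisfies*

$$\sum_u\omega(u)\operatorname{ex}_Z(u)=O\Big(\frac{\log r}{r}\Big).$$

*Proof.* Identify affine functions with their coefficient vectors. For each power of two $\theta\in[1/r,1]$, apply (F3) with $p=1/(r\theta)$, and put $u/\theta$ in $\mathcal V$ for each selected $u$. Each $\theta$ contributes mass $O(r\log r)$.

Let $Z$ be a cell, which we may replace by its closure. Within its affine hull, choose a simplex of largest volume with vertices in $Z$. Every point of $Z$ then has barycentric coordinates in $[-1,1]$. For vertices $y,y'$, the halfspace

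$$\{u:\ \theta+u(y)>(1+\kappa)(\theta+u(y'))\}$$

contains no function selected for $\theta$. Hence its probability is at most $1/(r\theta)$.

Suppose $u$ lies in none of these halfspaces. The values of $\theta+u$ at the vertices then lie in some interval $[m,(1+\kappa)m]$. Its values on $Z$ lie in $[2m/3,4m/3]$, and so $\operatorname{ex}_Z(u)\le\theta$. Therefore

$$\omega\{u:\operatorname{ex}_Z(u)>\theta\}\le\frac{(d+1)^2}{r\theta}.$$

Since the excess is at most 1, summing over the $O(\log r)$ values of $\theta$ proves the claim. ∎

**Lemma 7.4.** *There is $c_0=c_0(d)>0$ with the following property. Let $C\subset\mathbb R^e$ be a convex body in John position. Let $1\le k\le e$, $0<\sigma\le1$ and $0<\theta\le c_0\sigma$. Consider a family of affine functions $u\ge0$ on $C$ with $\max_Cu=1$, such that each set $C\cap\{u\le\theta\}$ contains an $(e-k)$-dimensional ball of radius $\sigma$.*

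*The family can be partitioned into $O(\sigma^{-d}\theta^{-(k-1)/2})$ groups so that $v=O(u+\theta)$ on $C$ whenever $u$ and $v$ belong to the same group.*

*Proof.* *Test points.* Let $C_u=C\cap\{u\le2\theta\}$, and let $z$ be the center of its John ellipsoid. Any affine $v\ge0$ on $C$ satisfies $\max_{C_u}v\le(d+1)v(z)$. Let $B_u\subseteq C_u$ be the given ball, shrunk by the factor $1/2$ towards $z$. Then $v(p)\ge v(z)/2$ for all $p\in B_u$.

Choose $x_0\in C$ with $u(x_0)\le\theta$. For $x\in C$ and $s=\theta/(u(x)+\theta)$, the point $(1-s)x_0+sx$ lies in $C_u$. Thus $s\,v(x)\le\max_{C_u}v$, and

$$v(x)\le2(d+1)\,\frac{v(p)}{\theta}\,(u(x)+\theta)\qquad(x\in C,\ p\in B_u).\tag{4}$$

It is therefore enough to ensure that $v=O(\theta)$ at one point of $B_u$.

*A transversal flat.* Let $H$ be the direction space of $B_u$. By the Cauchy–Binet formula, some projection $\pi$ onto $e-k$ coordinates has an inverse of norm $O(1)$ on $H$. Hence $\pi(B_u)$ contains a point of a fixed grid of spacing $\Theta(\sigma)$. Let $p_u\in B_u$ be its preimage, and let $E=p_u+\ker\pi$. There are $O(\sigma^{-d})$ possibilities for the $k$-flat $E$.

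We have $(1-\theta)/(2d)\le|\nabla u|\le1/2$, while the derivative of $u$ in a unit direction of $H$ is $O(\theta/\sigma)$. Every unit vector is a sum of two vectors of norm $O(1)$, one in $H$ and one in $\ker\pi$. For small $c_0$, the orthogonal projection $g_u$ of $\nabla u$ onto $\ker\pi$ therefore has norm $\Theta(1)$. Put $\nu_u=g_u/|g_u|$. Since $u\ge0$ on $C$ and $u(p_u)\le2\theta$,

$$\nu_u\cdot(x-p_u)\ge-O(\theta)\qquad(x\in C\cap E).\tag{5}$$

*Grouping.* By (5), the point $y_u=p_u-\nu_u$ has distance between $1-O(\theta)$ and 1 from $C\cap E$. It is thus within $O(\theta)$ of the surface $\{y\in E:\operatorname{dist}(y,C\cap E)=1\}$. This surface bounds a $k$-dimensional convex body of diameter $O(1)$, so it is covered by $O(\theta^{-(k-1)/2})$ pieces of diameter $\sqrt\theta$. Group the functions by $E$ and by a piece nearest to $y_u$.

For $u,v$ in the same group,

$$\nu_v\cdot(p_u-p_v)+\nu_u\cdot(p_v-p_u)=(p_u-p_v)\cdot(\nu_v-\nu_u)\le\tfrac14|y_u-y_v|^2=O(\theta).$$

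The second term on the left is at least $-O(\theta)$ by (5), so the first is at most $O(\theta)$. Hence $v(p_u)=v(p_v)+|g_v|\,\nu_v\cdot(p_u-p_v)=O(\theta)$, and (4) finishes the proof. ∎

*Proof of the upper bound.* We use induction on $d$, the case $d=0$ being trivial. Let $\alpha$ be the infimum of all $\beta$ with $\Pi_d(M)=O_\beta(M^\beta)$. Lemma 7.1 gives $\alpha\le d$. Suppose that $\Delta=\alpha-d/6>0$, and put $\beta=\alpha-\Delta/12$. We will show that $\Pi_d(M)=O(M^\beta\log2M)$, which is a contradiction.

**Parameters.** Below, $K$ is a sufficiently large constant depending only on $d$. Fix

$$0<\eta\le\min\Big\{\frac1{2d+2},\ \frac{\Delta}{24(K+d)}\Big\}.$$

Then choose $r_1$ sufficiently large in terms of $d$, $\Delta$ and $\eta$. Set

$$J=d^2+1,\qquad r_{i+1}=r_i^{2/\eta},\qquad\Lambda=r_J^3.$$

The $J$ open intervals $(r_i^{-2},r_i^{-\eta})$ are pairwise disjoint.

**A potential.** Let $X$ be separated for a family $\mathcal U$ of mass at most $M_0$, where $M_0\ge1$. For each $x\in X$, consider the vectors $\nabla u/(1+u(x))$, $u\in\mathcal U$. Among them choose a basis of their span of largest volume, and let $\mathcal U_x$ be the corresponding set of at most $d$ functions. By Cramer's rule, the other vectors have coefficients in $[-1,1]$ in this basis. Thus

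$$\frac{|u(y)-u(x)|}{1+u(x)}\le\sum_{v\in\mathcal U_x}\frac{|v(y)-v(x)|}{1+v(x)}\qquad(u\in\mathcal U,\ y\in X).\tag{6}$$

For $x\in Y\subseteq X$, call $u$ *active at $x$ in $Y$* if $u\in\mathcal U_x$ and $\Lambda u(x)<\max_Yu$. Let $\mu(Y)$ be the sum of $\max_Yu$ over the functions that are active at some point in $Y$. Then $\mu(X)\le M_0$. A function that is active at $x$ in a subset of $Y$ is also active at $x$ in $Y$.

**Claim 1.** *If $\mu(Y)\le1$, then $|Y|=O_\Lambda(1)$.*

For $x\in Y$ and $v\in\mathcal U_x$, we have $\max_Yv\le\max\{1,\Lambda v(x)\}$. By (6), $1+u(y)\le(1+d\Lambda)(1+u(x))$ for all $x,y\in Y$ and $u\in\mathcal U$. The claim follows from Lemma 7.1.

**Claim 2.** *If $\mu(Y)>1$, then $Y$ has a partition into $O_\Lambda(1)$ parts $Z$ such that $\mu(Z)\le\mu(Y)/2$ and $\sum_Z\mu(Z)^\beta\le\mu(Y)^\beta$.*

In the estimates that follow, implicit constants may depend on $\eta$, but not on $r_1$ or $\Lambda$. Put $C=\operatorname{conv}Y$ in John position in its affine hull, which has dimension $e\ge1$. For each function $u$ active in $Y$, define

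$$\bar u=\frac{u}{\max_Yu},\qquad\omega(u)=\frac{\max_Yu}{\mu(Y)},\qquad D_u=\{x\in Y:u\text{ is active at }x\text{ in }Y\}.$$

Let $s_1\ge\dots\ge s_e\ge0$ be the semi-axes of the John ellipsoid of $\operatorname{conv}D_u$, padded with zeros if necessary. On this set $0\le\bar u<1/\Lambda$, and $|\nabla\bar u|\ge1/(4d)$. Hence $s_e\le2d/\Lambda\le r_J^{-2}$.

*Choosing a scale.* Call $u$ *good for $r_i$* if none of its semi-axes lies in $(r_i^{-2},r_i^{-\eta})$. The functions active at a given point have at most $d^2$ semi-axes in total. We can therefore partition $Y$ into $Y_1,\dots,Y_J$ so that every function active in $Y$ at a point of $Y_i$ is good for $r_i$.

Fix $i$ and write $r=r_i$. For a good $u$, let $k=k(u)\ge1$ be the number of its semi-axes that are at most $r^{-2}$. Then $\operatorname{conv}D_u$ has two properties:

- it contains an $(e-k)$-dimensional ball of radius $r^{-\eta}$;
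- it lies within distance $dr^{-2}$ of an $(e-k)$-flat.

*Choosing cells.* For each $k$, apply Lemma 7.4 to the functions $\bar u$ with $u$ good and $k(u)=k$. Use $\sigma=r^{-\eta}$ and $\theta_k=r^{-2/(k+1)}$, which is allowed because $1/\Lambda\le\theta_k\le c_0\sigma$. Choose a representative $\bar v$ of each group and put $\bar v/\theta_k$ in a family $\mathcal V$. For each $k$, these functions have mass

$$O\big(r^{d\eta}\,\theta_k^{-(k+1)/2}\big)=O(r^{1+d\eta}).$$

Add to $\mathcal V$ the family given by Lemma 7.3 for the functions $\bar u$, the weights $\omega$ and the parameter $r$. The total mass is at most $M=r^{1+(d+1)\eta}\le r^{3/2}$, and so $dr^{-2}\le1/M$.

Partition $Y$ by Lemma 7.2 and intersect the cells with $Y_i$. Let $\mathcal Z$ be the resulting family of non-empty parts, and put $\xi_Z=r\mu(Z)/\mu(Y)$. We claim that

$$|\mathcal Z|\le r^{\alpha+K\eta},\qquad\xi_Z\le r^\eta,\qquad\sum_{Z\in\mathcal Z}\xi_Z\le r^{d/6+K\eta}.\tag{7}$$

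The first bound follows from $\Pi_d(M)=O(M^{\alpha+\eta})$.

For the second, a function $u$ active in $Z$ satisfies $\max_Z\bar u\le2\operatorname{ex}_Z(\bar u)$, since $\Lambda\ge4$. Lemma 7.3 then gives

$$\frac{\mu(Z)}{\mu(Y)}=\sum_{u\text{ active in }Z}\omega(u)\max_Z\bar u=O\Big(\frac{\log r}{r}\Big).$$

For the third, suppose that $u$ is active at $x$ in $Z$. Then $u$ is good and $x\in D_u$. Let $k=k(u)$, and let $\bar v$ represent the group of $\bar u$. Lemma 7.4 gives $\bar v(x)=O(\theta_k)$. Since $Z$ is a cell, $\bar v=O(\theta_k)$ on all of $Z$. Applying Lemma 7.4 in the other direction gives $\max_Z\bar u=O(\theta_k)$.

By Lemma 7.2 and the induction hypothesis, $D_u$ meets $O(\Pi_{d-k}(2M))=O(M^{(d-k)/6+\eta})$ parts. Summing with the weights $\omega$ and using (3), we obtain

$$\sum_{Z\in\mathcal Z}\xi_Z\le\max_{1\le k\le d}r^{\frac{k-1}{k+1}+\frac{d-k}6+K\eta}\le r^{d/6+K\eta}.$$

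This proves (7).

*Decrease of the potential.* Since $1/6\le\beta\le d$, Hölder's inequality and (7) give

$$\sum_{Z\in\mathcal Z}\xi_Z^\beta\le r^{d\eta}\sum_{Z\in\mathcal Z}\xi_Z^{1/6}\le r^{d\eta}|\mathcal Z|^{5/6}\Big(\sum_{Z\in\mathcal Z}\xi_Z\Big)^{1/6}\le r^{\alpha-\Delta/6+(K+d)\eta}\le r^{\beta-\Delta/24}.$$

Thus $\sum_{Z\in\mathcal Z}\mu(Z)^\beta\le r^{-\Delta/24}\mu(Y)^\beta\le\mu(Y)^\beta/J$. Also $\mu(Z)\le r^{\eta-1}\mu(Y)\le\mu(Y)/2$. Collecting the parts for $i=1,\dots,J$ proves Claim 2.

**Recursion.** Starting from $X$, apply Claim 2 until every part has potential at most 1. There are at most $1+\log_2M_0$ rounds. In each round the sum of $\mu^\beta$ over the current parts is at most $M_0^\beta$, so at most $M_0^\beta$ parts are split. Claim 1 now gives $|X|=O_\Lambda(M_0^\beta\log2M_0)$. Since $\Lambda$ does not depend on $X$ or $M_0$, this contradicts $\beta<\alpha$. ∎

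### 7.3 Proof of Theorem 3.1

Fix a state $q$. Let $L_i(a)$ and $U_i(a)$ be its bounds for successor $i$, and put $w_i=U_i-L_i$. For $V\in[0,1]^n$, Theorem 3.2 of [1], applied to a single action, gives

$$F(a):=\min_{p\in\Gamma_{q,a}}p^\top V=\max_{t\in\{V(1),\dots,V(n)\}}f_t(a),\tag{8}$$

where

$$f_t=t+\sum_i(V(i)-t)^+L_i-\sum_i(t-V(i))^+U_i.$$

Put $\delta=1/T$. We construct $S_q$, independently of $V$, so that $\max_{S_q}F\ge\max_{\mathcal A}F-\delta$. This suffices. Indeed, the vectors $V_k$ with $k\ge1$ lie in $[0,N]^n$, so each update loses at most $N\delta$ by scaling. The updates are non-expansive in the maximum norm, and the total loss is at most $N^2\delta=\varepsilon$.

Let $a_\star$ maximize $F$, and choose $f=f_t$ with $f(a_\star)=F(a_\star)\ge0$. We need a point $s\in S_q$ with $f(s)\ge f(a_\star)-\delta$.

**The linear case.** Write $f=g-\varphi$, where

$$g=t\Big(1-\sum_iL_i\Big)+\sum_iV(i)L_i,\qquad\varphi=\sum_i(t-V(i))^+w_i.$$

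On $\mathcal A$ we have $0\le g\le1$ and $\varphi\ge0$. In particular, $\varphi(a_\star)\le1$.

Apply Lemma 7.3 to the uniform distribution on $w_1,\dots,w_n$, with $Y=\mathcal A$ and $r=n$. Lemma 7.2 and Theorem 3.5 give a partition of $\mathcal A$ into $O_\eta(n^{d/6+\eta/2})$ cells. On the cell $Z$ containing $a_\star$,

$$\sup_Z\varphi\le2\varphi(a_\star)+\sum_i\operatorname{ex}_Z(w_i)=O(\log n).$$

Hence $f$ has oscillation $O(\log n)$ on $Z$.

Apply (F2) to the closure of each cell, with its convex hull in John position. This selects $O(\tau^{-(d-1)/2})$ points that maximize every affine function on the cell up to $\tau$ times its oscillation. Take $\tau$ to be a small multiple of $\delta/\log n$, and let $S_q$ be the union of these sets. Its size is $O_\eta(n^{d/6+\eta}T^{(d-1)/2})$.

If $\check P=\hat P$, then $\varphi=0$. In that case apply (F2) to all of $\mathcal A$, in John position, with $\tau=\delta$.

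In the remaining cases, $f$ is $n$-Lipschitz.

**The convex/concave case.** Here $f$ is convex. Apply (F2) to $\mathcal A$ with $\tau=\delta/n$. Some $b\in\operatorname{conv}S_q$ is within $\tau$ of $a_\star$, and $\max_{S_q}f\ge f(b)\ge f(a_\star)-\delta$.

**The concave/convex case.** Put $h=\sum_iw_i$. In $f+h$, each $L_i$ has a coefficient in $[-1,0]$ and each $U_i$ has one in $[0,1]$. So $f+h$ is convex and $2n$-Lipschitz.

Apply (F2) to the graph of $h/n$ in $\mathbb R^{d+1}$ with $\tau=\delta/(3n)$. This selects $O((nT)^{d/2})$ actions. Some convex combination $(b,y)=\sum_s\lambda_s\,(s,h(s)/n)$ is within $\tau$ of $(a_\star,h(a_\star)/n)$. Therefore

$$\sum_s\lambda_sf(s)\ge(f+h)(b)-ny\ge f(a_\star)-3n\tau=f(a_\star)-\delta.$$

**The Lipschitz case.** Take a $(\delta/n)$-net of $\mathcal A$. ∎

### 7.4 Proof of Theorem 3.2

In this section put $\delta=8/T$. By (2), $\delta\le8c_d/N$. We may thus assume that $\delta\le1/N$ and that $\delta$ is below any required constant depending on $d$.

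**Lemma 7.5.** *Assume (2), and let $\mathcal A$ have more than one point. Let $u_i:\mathcal A\to[0,D_i]$, $i=1,\dots,m$, be continuous, where the $D_i$ are positive integers, $m=O(\sqrt n)$ and $\sum_iD_i\le n/2$. Let $X\subseteq\mathcal A$. For each $x\in X$, let $\varphi_x=\sum_ic_{xi}u_i$ have coefficients in $[0,1]$ and satisfy $\varphi_x(x)\le1/2$.*

*There is a caIMDP with $n$ states and a state $q_0$ such that, in every $\varepsilon$-optimal discretization, $S_{q_0}$ meets each of the sets*

$$\mathcal A_x=\{a\in\mathcal A:\varphi_x(a)<\varphi_x(x)+2\delta\}.$$

*Its lower bounds are affine, and its upper bounds are affine or positive multiples of the $u_i$. If each $u_i$ is $D_i$-Lipschitz and $\operatorname{diam}\mathcal A\ge1$, then all bounds are 1-Lipschitz.*

*Proof.* Add the function $u_0\equiv1$, with $D_0=1$ and $c_{x0}=1-\delta-\varphi_x(x)$. Put $\psi_x=\varphi_x+c_{x0}$, so that $\psi_x(x)=1-\delta$. Let $b=\lceil\log_2((m+1)/\delta)\rceil=O(n^{1/3})$.

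Give $q_0$ an absorbing successor with interval $[0,1]$. For each $i=0,\dots,m$, also give it the following *auxiliary* successors:

- $D_i$ states with interval $[0,u_i/D_i]$;
- one state with interval $[0,2^{-l}u_i/D_i]$ for each $l=1,\dots,b$.

Fix an affine map $\chi$ from $\mathcal A$ onto $[0,1]$, obtained by projecting onto a diameter. An auxiliary state stays in place with probability exactly $\chi(a)$ and otherwise returns to $q_0$. We have used at most $n/2+O(n^{5/6})\le n$ states. Pad the model with isolated absorbing states.

Truncating the binary expansions of the numbers $c_{xi}D_i$ gives a set $B_x$ of auxiliary states with

$$\psi_x(a)-\delta\le\sum_{q\in B_x}\hat P(q_0,a,q)\le\psi_x(a)\qquad(a\in\mathcal A).\tag{9}$$

Let the reward be 0 on $B_x\cup\{q_0\}$ and 1 elsewhere.

If $S_{q_0}$ misses $\mathcal A_x$, then the sum in (9) is at least 1 for every action in $S_{q_0}$. The adversary can keep the path in $B_x\cup\{q_0\}$, and so $V_0^S(q_0)=0$.

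With all actions available, the controller can play $x$ at $q_0$, return immediately from $B_x$, and stay in place elsewhere. By (9), each departure from $q_0$ reaches a rewarded state with probability at least $\delta$. Since $\delta N\le1$,

$$V_0(q_0)\ge\sum_{k=1}^N\big(1-(1-\delta)^{\lceil k/2\rceil}\big)\ge\sum_{k=1}^N\frac{\delta k}4>\frac{\delta N^2}8=\varepsilon.\qquad∎$$

In each class, it remains to find a large set $X$ for which the sets $\mathcal A_x$ are pairwise disjoint. Below, $c>0$ is a sufficiently small constant depending on $d$.

**The linear case.** Write $d=\sum_j(s_j+1)$ with $s_j\in\{1,2\}$. Split an action into blocks $(\xi_j,\zeta_j)\in\mathbb R^{s_j}\times\mathbb R$, and put $M_j=\lfloor cn^{1/(s_j+2)}\rfloor$. For $z\in\{0,\dots,M_j\}^{s_j}$, define the affine function

$$\ell_{j,z}=\zeta_j-2z\cdot\xi_j+|z|^2=(\zeta_j-|\xi_j|^2)+|\xi_j-z|^2.$$

The functions $u_i$ are the $4\ell_{j,z}$. There are $O(\sqrt n)$ of them.

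Consider a tuple $\mathbf z=(z_j)$ with $z_j\in\{0,\dots,M_j-1\}^{s_j}$. Let $\Phi_{\mathbf z}:\mathbb R^d\to\mathbb R^d$ have the *main* components $\ell_{j,z_j}$ and the *side* components $\ell_{j,z_j+e_l}$, where $e_l$ runs over the unit coordinate vectors of $\mathbb R^{s_j}$. This map is an affine bijection, because

$$\ell_{j,z_j+e_l}=\ell_{j,z_j}+1-2(\xi_j-z_j)_l.\tag{10}$$

Put $h=1/(12d)$. Let $y^\circ$ have main entries $h$ and side entries $1+h$. Let $\lambda^\circ$ have main entries 3 and side entries $h$. In the spherical cap

$$\{\lambda:\ |\lambda|=|\lambda^\circ|,\ |\lambda-\lambda^\circ|\le h/2\},$$

choose $\Omega(\delta^{-(d-1)/2})$ vectors with pairwise distances at least $\sqrt{8\delta}$. For each such $\lambda$ and each $\mathbf z$, define

$$x=x(\mathbf z,\lambda)=\Phi_{\mathbf z}^{-1}(y^\circ+\lambda^\circ-\lambda),\qquad\varphi_x=\lambda\cdot\Phi_{\mathbf z}.$$

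Let $X$ be the set of these points, and let $\mathcal A=\operatorname{conv}X$.

At $x(\mathbf z,\lambda)$, the main components lie in $[h/2,3h/2]$. By (10), $|\xi_j-z_j|^2\le h^2/2$ there, so $0\le\zeta_j-|\xi_j|^2\le1$. It follows that $0\le\ell_{j,z}\le O(M_j^2)$ on $X$, and hence on $\mathcal A$. We can therefore take $\sum_iD_i=O(\sum_jM_j^{s_j+2})\le n/2$. The entries of $\lambda$ lie in $[0,4]$, and $\varphi_x(x)\le6dh=1/2$. So Lemma 7.5 applies.

Take distinct points $x=x(\mathbf z,\lambda)$ and $x'=x(\mathbf z',\lambda')$. If $\mathbf z=\mathbf z'$, then

$$\varphi_x(x')-\varphi_x(x)=\lambda\cdot(\lambda-\lambda')=\tfrac12|\lambda-\lambda'|^2\ge4\delta.$$

If $z_j\ne z'_j$ for some $j$, then

$$\varphi_x(x')\ge2\ell_{j,z_j}(x')\ge2(1-h)^2\ge1\ge\varphi_x(x)+4\delta.$$

Consequently, the affine function $(\varphi_x-\varphi_x(x))+(\varphi_{x'}-\varphi_{x'}(x'))$ is at least $4\delta$ on $X$, and hence on $\mathcal A$. So $\mathcal A_x$ and $\mathcal A_{x'}$ are disjoint. Each $x$ is also the unique minimizer of $\varphi_x$, so $X=\mathrm{ver}(\mathcal A)$.

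Since $s/(s+2)=(s+1)/6$ for $s\in\{1,2\}$,

$$|X|=\Omega\Big(\delta^{-(d-1)/2}\prod_jM_j^{s_j}\Big)=\Omega\big(n^{d/6}T^{(d-1)/2}\big).$$

This construction also gives the lower bound in Theorem 3.5. The function $4\ell_{j,z_j}$ equals $4h$ at $x(\mathbf z,\lambda^\circ)$, and it is at least 4 at $x(\mathbf z',\lambda^\circ)$ when $z'_j\ne z_j$. Thus these $\Omega(n^{d/6})$ points are separated by a family of mass at most $n$.

**The concave/convex case.** Let $\mathcal A=[0,1]^d$, $M=\lfloor c\sqrt n\rfloor$ and $H(t)=\sqrt{1+t^2}$. Use the convex functions

$$u_{l,z}(a)=\frac{H(Ma_l-z)}{4d},\qquad l=1,\dots,d,\quad z=0,\dots,M.$$

They are bounded by $M$ and are $M$-Lipschitz, so we take $D_i=M$.

Given $x\in\mathcal A$ and $l$, choose $z\le M-1$ with $z\le Mx_l\le z+1$. The $l$-th partial derivatives of $u_{l,z}$ and $u_{l,z+1}$ at $x$ are non-negative and non-positive, respectively. Some convex combination of the two functions is therefore minimized at $x$. Let $\varphi_x$ be the sum of these combinations over $l$. Then $\varphi_x(x)\le\sqrt2/4$.

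Since $H''\ge1/12$ on $[-2,2]$, convexity gives

$$\varphi_x(a)-\varphi_x(x)\ge\frac{\min\{1,\ M^2\|a-x\|_\infty^2\}}{96d}.$$

As $192d\delta\le1$, the set $\mathcal A_x$ lies in the open cube of radius $\sqrt{192d\delta}/M$ around $x$. A grid $X$ with twice this spacing gives $\Omega((nT)^{d/2})$ disjoint sets.

**The convex/concave and Lipschitz cases.** Put $m=\lceil\sqrt n\rceil$, $D=\lfloor\sqrt n/4\rfloor$ and $\tau=16\delta/(mD)=\Theta(\delta/n)$.

- In the convex/concave case, let $X$ consist of $\Theta(\tau^{-(d-1)/2})$ unit vectors, including an antipodal pair, with pairwise distances at least $\sqrt{8\tau}$. Put $\mathcal A=\operatorname{conv}X$ and $g_x(a)=1-x\cdot a$.
- In the Lipschitz case, let $X$ be a grid of spacing $2\tau$ in $\mathcal A=[0,1]^d$. Put $g_x(a)=|a-x|$.

In both cases $g_x$ is non-negative, is 1-Lipschitz, and vanishes at $x$. Moreover, $g_x+g_y\ge2\tau$ on $\mathcal A$ for $x\ne y$. In the first case, this follows from $2-|x+y|\ge|x-y|^2/4$.

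Choose sets $I_x\subseteq\{1,\dots,m\}$ with $|I_x\setminus I_y|\ge m/8$ for all $x\ne y$. They exist because, by Hoeffding's inequality, independent uniformly random sets fail with probability at most $|X|^2e^{-m/32}$. This is less than 1 since $|X|=2^{O(n^{1/3})}$. Define

$$u_i=D\min\Big\{1,\ \min_{x:\,i\in I_x}g_x\Big\},\qquad\varphi_x=\sum_{i\in I_x}u_i.$$

The $u_i$ are bounded by $D$ and are $D$-Lipschitz. They are concave in the first case. Also $\varphi_x(x)=0$, so Lemma 7.5 applies.

Given $a\in\mathcal A$, let $y\in X$ minimize $g_y(a)$. Every other $x\in X$ has $g_x(a)\ge\tau$, so $u_i(a)\ge D\tau$ for all $i\notin I_y$. Hence $\varphi_x(a)\ge mD\tau/8=2\delta$ for all $x\ne y$. The sets $\mathcal A_x$ are therefore disjoint, which gives the bounds $\Omega((nT)^{(d-1)/2})$ and $\Omega((nT)^d)$. ∎

### 7.5 Proofs of the corollaries

*Proof of Corollary 3.3.* In both classes, $F$ is convex by (8). By Carathéodory's theorem, each selected action can be replaced by at most $d+1$ extreme points without decreasing $\max_{S_q}F$. In both lower-bound constructions $X=\mathrm{ver}(\mathcal A)$, so that many actions are necessary. They are sufficient by [1, Corollaries 3.4 and 3.6]. ∎

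*Proof of Corollary 3.4.* For $x\in[0,1]^d$, apply Lemma 7.5 with $X=\{x\}$ and the single function $\varphi_x(a)=D\|a-x\|_\infty$, where $D=\lfloor n/2\rfloor$. The resulting model is concave/convex, and $S_{q_0}$ must contain a point within maximum-norm distance $2\delta/D$ of $x$. For uniformly random $x$, this happens with probability at most $s(4\delta/D)^d$. That probability must be at least $1/2$, so $s=\Omega((nT)^d)$. ∎

## References

[1] G. Delimpaltadakis, M. Lahijanian, M. Mazo Jr., L. Laurenti. Interval Markov decision processes with continuous action-spaces. *HSCC*, 2023. arXiv:2211.01231.

[2] R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122, 2000.

[3] S. Jafarpour, S. Coogan. A contracting dynamical system perspective toward interval Markov decision processes. arXiv:2309.09146.

[4] N. Saldi, T. Linder, S. Yüksel. Asymptotic optimality and rates of convergence of quantized stationary policies in stochastic control. *IEEE Trans. Automatic Control* 60, 2015.

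[5] C. I. Lu, J. Sester, A. Zhang. Distributionally robust deep Q-learning. arXiv:2505.19058.

[6] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[7] P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM* 51, 2004.

[8] A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proc. AMS* 14, 1963.

[9] S. Arya, G. D. da Fonseca, D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* 58, 2017.

[10] R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

[11] C. Vernicos, C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. *Ann. Sci. ENS* 54, 2021.

[12] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

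[13] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.* 2, 1987.

[14] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[15] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
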